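# Minimax Inverse Generalized Flow Problems with Several Observed Flows: From Minimum Mean Circuits to General Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that several flows have been observed in one generalized network under different supplies. We ask for the smallest change of the costs, in the minimax sense, that makes all of them optimal. For one flow this is a minimum mean circuit problem. For two flows we show that one minimum mean circuit problem still gives a solution within a factor $2n\Gamma$, where $n$ is the number of vertices and $\Gamma$ is the largest gain of an edge followed by a simple path. In contrast, each of the following is as hard as general linear programming: a factor $\Gamma^{1-\varepsilon}$ for two flows, the exact value for two paths in a network without gains, and a factor $2^{\kappa n}$, for some constant $\kappa>0$, for three flows without gains. In all three cases we also prove, with no complexity assumption, that a fixed minimum ratio circuit problem whose costs depend affinely on the given costs needs size $2^{\Omega(n^{1/3})}$ in the worst case.

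**Keywords:** inverse optimization, generalized networks, minimum mean circuits, linear programming

## 1 Introduction

Inverse optimization corrects an estimated objective function so that it explains observed decisions. The problem is called minisum or minimax according as the correction is measured in the $L_1$ or the $L_\infty$ norm. For a single observed flow it is again a network problem. Ahuja and Orlin [2] reduced the minimax inverse minimum cost flow problem to a minimum mean cycle problem. Ohta and Shigeno [14] extended this to networks with gains, where minimum mean circuits take the place of cycles.

One usually observes more than one decision, and the original inverse shortest paths problem of Burton and Toint [5] already prescribes a collection of paths. Such problems can be solved in polynomial time by general linear or convex programming; see [8] and the survey [10]. Hardness results are known when the new costs must be integral [1, 4]. Bérczi, Mendoza-Cadena and Varga [3] relate a different variant, with one solution and several cost functions, to multicommodity flows. This paper asks how much of the network structure found in [2, 14] survives when there are several observations.

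We first state the problem. Let $G=(V,A)$ be a directed graph with $n$ vertices and $m\ge1$ arcs; loops and parallel arcs are allowed. An arc $e$ has a capacity $u(e)>0$, a cost $c(e)$ and a gain $\gamma(e)>0$. The network is *ordinary* if all gains equal one. A *flow* is a function $f$ on $A$ with $0\le f\le u$. Its supply at a vertex $v$ is
$$\sum_{e\text{ leaves }v}f(e)-\sum_{e\text{ enters }v}\gamma(e)f(e).$$
A flow is *optimal* for a cost function $d$ if it minimizes $\sum_{e\in A}d(e)f(e)$ among the flows with the same supplies.

Let $E$ consist of the arcs $e$ and their reversals $\bar e$, and call its members *edges*. We put $\gamma(\bar e)=1/\gamma(e)$ and extend every cost function by $d(\bar e)=-d(e)/\gamma(e)$. As in [14], a modification is measured by
$$\|d-c\|=\max\{d(e)-c(e)\mid e\in E\},$$
which is the $L_\infty$ distance in an ordinary network. Given flows $f^1,\dots,f^k$, the *minimax inverse problem* is to determine
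$$\lambda(c)=\min\{\|d-c\|\mid f^1,\dots,f^k\text{ are all optimal for }d\}$$
and a minimizer $d$. This is a linear program, and $d=0$ is feasible for it.

Let $\Gamma(v)\ge1$ be the largest gain of a simple path in $(V,E)$ that starts at $v$, where the gain of a path is the product of the gains of its edges. Put
$$\Gamma=\max\{\gamma(e)\Gamma(w)\mid e=(v,w)\in E\}.$$
Then $\Gamma\ge\Gamma(v)$ for all $v$, and $\Gamma=1$ in an ordinary network. A number $\mu$ *approximates* $\lambda(c)$ *within* $\rho$ if $\mu\le\lambda(c)\le\rho\mu$.

The table summarizes the results. Here $\varepsilon>0$ is any fixed number and $\kappa>0$ is an absolute constant.

| Observations | Given by one minimum mean circuit problem | As hard as linear programming |
|---|---|---|
| one flow | exact value [14] | — |
| two flows, ordinary network | factor $2n$ | exact value, even for two paths |
| two flows, generalized network | factor $2n\Gamma$ | factor $\Gamma^{1-\varepsilon}$ |
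| three flows, ordinary network | factor $2^{O(n)}$ | factor $2^{\kappa n}$ |

The last column means that the feasibility of any linear system of size $N$ is decided by one instance with $O(N)$ arcs. These tasks are therefore P-hard, although they are solvable in polynomial time. With gains and two flows, the number of arcs can also be made independent of the size of the coefficients. Hence a strongly polynomial bound for two flows transfers to all linear systems. We further show that no entry of the last column is achieved by a minimum ratio circuit problem of size $2^{o(n^{1/3})}$ in which only the costs depend on $c$, and do so affinely.

The reductions are in the tradition of Itai [11] and Ding, Kyng and Zhang [6], who showed that two-commodity flow is as hard as linear programming. Section 2 collects the facts we need. Section 3 proves the upper bounds, Section 4 gives the reductions from linear programming, and Section 5 proves the unconditional lower bounds.

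## 2 Preliminaries

This section recalls four known results and eliminates the cost function $d$ from the problem.

The *residual edges* of a flow $f$ form the set
$$E_f=\{e\in A\mid f(e)<u(e)\}\cup\{\bar e\mid e\in A,\ f(e)>0\}.$$
We abbreviate $E_{f^i}$ to $E_i$. For a *potential* $\pi:V\to\mathbb R$ and an edge $e=(v,w)$, let
$$\nabla\pi(e)=\gamma(e)\pi(w)-\pi(v).$$
Note that $\nabla\pi(\bar e)=-\nabla\pi(e)/\gamma(e)$.

**Theorem 1** (see [14, Theorem 3]) *A flow $f$ is optimal for $d$ if and only if some potential satisfies $\nabla\pi\le d$ on $E_f$.* □

In particular, $\nabla\pi(e)=d(e)$ whenever $0<f(e)<u(e)$.

A cycle is *flow-generating* if its gain exceeds one, and *flow-absorbing* if its gain is less than one. A *circuit* is a nonnegative function on the edges with zero supplies that is carried either by a cycle of gain one, or by a flow-generating cycle, a flow-absorbing cycle and a path from the former to the latter.

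**Theorem 2** ([14, Lemma 6]) *In a directed graph with gains, costs $c$ and positive weights $\omega$, the number*
$$\min\{\mu\ge0\mid \nabla\pi\le c+\mu\omega\text{ for some potential }\pi\}\tag{1}$$
*is the negative of the minimum cost-to-weight ratio of a circuit, where the zero circuit has ratio $0$.* □

We call (1) the *circuit value* of the graph. The case $\omega=1$ is the minimum mean circuit problem.

For a walk $P=(e_1,\dots,e_r)$ from $v$ to $w$, let $c(P)=\sum_i\gamma(e_1)\cdots\gamma(e_{i-1})c(e_i)$. The inequalities $\nabla\pi\le c$ along $P$ imply
$$\gamma(P)\pi(w)-\pi(v)\le c(P).\tag{2}$$

**Theorem 3** (Shostak [16]) *Suppose that $\nabla\pi\le c$ has no solution. Then there are a simple path $P$, a cycle $C$ through its first vertex and a cycle $C'$ through its last vertex, each possibly empty, such that no reals $x,y$ satisfy*
$$\gamma(C)x-x\le c(C),\qquad \gamma(P)y-x\le c(P),\qquad \gamma(C')y-y\le c(C').\qquad\square$$

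**Theorem 4** (see [15, Theorem 10.5]) *Let $B$ be an integer matrix with $p$ columns whose subdeterminants have absolute value at most $D$. If all entries of $Bx$ are at most $\eta$, where $\eta\ge0$, then some $x'$ satisfies $Bx'\le0$ and $\|x-x'\|_\infty\le pD\eta$.* □

**Lemma 5** *For $\eta\ge0$, we have $\lambda(c)\le\eta$ if and only if there are potentials $\pi^1,\dots,\pi^k$ with*
$$\nabla\pi^i(e)\le c(e)+\eta\qquad(e\in E_i),\tag{3}$$
$$\nabla\pi^i(e)\le\nabla\pi^j(e)\qquad(e\in E_i,\ \bar e\in E_j).\tag{4}$$
*A corresponding cost function $d$ is obtained from them in $O(km)$ operations.*

**Proof.** Fix the potentials and an arc $e$. By Theorem 1 and the definition of $\|d-c\|$, the lower bounds on $d(e)$ are $c(e)-\gamma(e)\eta$ and the numbers $\nabla\pi^i(e)$ with $e\in E_i$. The upper bounds are $c(e)+\eta$ and the numbers $\nabla\pi^j(e)$ with $\bar e\in E_j$. Conditions (3) and (4), for $e$ and $\bar e$, say exactly that no lower bound exceeds an upper bound. We may then let $d(e)$ be the largest lower bound. □

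## 3 Relationship to the minimum mean circuit problem

This section shows that for two flows the conditions (4), which have four variables each, can be replaced by conditions with two variables at a bounded loss.

Let $k=2$ and $H=\{e\in E_1\mid\bar e\in E_2\}$. With $\delta=\pi^1-\pi^2$, condition (4) is equivalent to
$$\gamma(e)\delta(w)\le\delta(v)\qquad(e=(v,w)\in H).\tag{5}$$
In the graph $(V,H)$, let $V^+$ be the set of vertices from which a flow-absorbing cycle can be reached. Let $V^-$ be the set of vertices that can be reached from a flow-generating cycle.

Form a graph $\hat G$ from disjoint copies of $(V,E_1)$ and $(V,E_2)$ with their costs and gains, and write $v^1,v^2$ for the copies of $v$. Add an edge $(v^1,v^2)$ for each $v\in V^+$ and an edge $(v^2,v^1)$ for each $v\in V^-$. These *linking edges* have cost zero and gain one. Let $\mu$ be the circuit value of $\hat G$ with $\omega=1$.

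**Lemma 6** $\mu\le\lambda(c)$.

**Proof.** Take potentials as in Lemma 5 with $\eta=\lambda(c)$. By (5), $\gamma(C)\delta(v)\le\delta(v)$ for every cycle $C$ of $H$ through $v$. Thus $\delta\ge0$ on flow-absorbing cycles and $\delta\le0$ on flow-generating cycles. Applying (5) along paths gives $\delta\ge0$ on $V^+$ and $\delta\le0$ on $V^-$. Hence the potential $(\pi^1,\pi^2)$ on $\hat G$ satisfies the inequalities of the linking edges as well as (3). □

**Lemma 7** *From a potential attaining $\mu$, one can compute in $O(n(m+n))$ operations a cost function $d$ for which $f^1$ and $f^2$ are optimal and $\|d-c\|\le2n\Gamma\mu$.*

**Proof.** Let the potential be $(\pi^1,\pi^2)$ and put $\delta=\pi^1-\pi^2$. The linking edges give $\delta\ge-\mu$ on $V^+$ and $\delta\le\mu$ on $V^-$. For $e\in H$,
$$\nabla\delta(e)=\nabla\pi^1(e)+\gamma(e)\nabla\pi^2(\bar e)\le(1+\gamma(e))\mu .$$

Let $P$ be a simple path in $H$ from $v$ to $w$ with $r$ edges, and let $g_l$ be the gain of its first $l$ edges. By (2),
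$$\gamma(P)\delta(w)-\delta(v)\le\mu\sum_{l=0}^{r-1}(g_l+g_{l+1}).$$
We have $g_l\le\Gamma(v)$. We also have $g_l/g_r\le\Gamma(w)$, because this is the gain of a reversed final part of $P$. Therefore
$$\gamma(P)\delta(w)\le\delta(v)+2(n-1)\Gamma(v)\mu,\qquad -\frac{\delta(v)}{\gamma(P)}\le-\delta(w)+2(n-1)\Gamma(w)\mu.\tag{6}$$

We repair the positive and negative parts of $\delta$ separately. Write $t^+=\max\{t,0\}$ and define
$$\delta_1(v)=\sup_{w,P}\ \gamma(P)\,(\delta(w)-\mu)^+,\qquad \delta_2(w)=\sup_{v,P}\ \frac{(-\delta(v)-\mu)^+}{\gamma(P)},$$
where $P$ ranges over the walks in $H$ from $v$ to $w$, including empty walks.

A positive term of $\delta_1$ has $w\notin V^-$. Its walk then contains no flow-generating cycle, so deleting cycles does not decrease the term. Likewise, a positive term of $\delta_2$ has $v\notin V^+$, and its walk contains no flow-absorbing cycle. Hence both suprema are attained by simple paths, and $n-1$ Bellman–Ford rounds compute them.

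For $e=(v,w)\in H$, extending walks by $e$ shows that $\delta_1(v)\ge\gamma(e)\delta_1(w)$ and $\gamma(e)\delta_2(w)\ge\delta_2(v)$. So $\delta_1-\delta_2$ satisfies (5).

By (6) and the empty walk, each of the numbers $\delta_1(v)-\delta(v)^+$ and $\delta_2(v)-(-\delta(v))^+$ lies between $-\mu$ and $2(n-1)\Gamma(v)\mu$. Thus $\theta=\delta_1-\delta_2-\delta$ satisfies $|\theta(v)|\le(2n-1)\Gamma(v)\mu$, and
$$|\nabla\theta(e)|\le2(2n-1)\Gamma\mu\qquad(e\in E).$$
The potentials $\pi^1+\theta/2$ and $\pi^2-\theta/2$ differ by $\delta_1-\delta_2$, so they satisfy (4). They satisfy (3) with $\eta=\mu+(2n-1)\Gamma\mu\le2n\Gamma\mu$. Lemma 5 now gives $d$. □

The sets $V^+$ and $V^-$ do not depend on $c$. They are found by running the multiplicative Bellman–Ford algorithm in each strong component of $(V,H)$. We obtain the following theorem.

**Theorem 8** *For two flows, $\mu\le\lambda(c)\le2n\Gamma\mu$, where $\mu$ is the value of a minimum mean circuit problem with $2n$ vertices and $O(m+n)$ edges. Given an optimal potential for that problem, a modified cost function within this factor is found in $O(n(m+n))$ further operations.* □

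In an ordinary network there are no linking edges, and $\mu$ is the larger of the two single-flow values. The gap can then be as large as $n$. Take a path on $n$ vertices with cost $0$, and two more arcs from its first to its last vertex with costs $-n$ and $n$. All capacities are $2$. Both flows equal $1$ on the path, while $f^1=0$ and $f^2=2$ on the two extra arcs. Each flow alone has value $1$. Together they force the extra arcs to have equal costs, so $\lambda(c)\ge n$.

For more flows we have only an exponential bound.

**Proposition 9** *For $k$ flows in an ordinary network, the largest single-flow value $\mu$ approximates $\lambda(c)$ within $1+4kn4^{kn}$.*

**Proof.** Clearly $\mu\le\lambda(c)$. Optimal potentials for the single flows satisfy (3) with $\eta=\mu$, and hence violate each inequality (4) by at most $2\mu$. The matrix of (4) has $kn$ columns and rows of $L_1$ norm at most $4$, so its subdeterminants are at most $4^{kn}$. By Theorem 4 we can satisfy (4) by changing each potential value by at most $2kn4^{kn}\mu$. Now apply Lemma 5. □

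This $\mu$ is the circuit value of the disjoint union of the residual graphs.

## 4 Relationship to linear programming

This section encodes an arbitrary system
$$Bx=b,\qquad x\ge0\tag{L}$$
with integer coefficients. Let $N_0$ be the total number of its rows, columns and nonzero coefficients. Its *size* $N$ is $N_0$ plus the total binary length of the nonzero coefficients.

A *simple system* has nonnegative variables $x_1,x_2,\dots$ and two kinds of equations: *sums* $x_i+x_j=x_l$, where indices may coincide, and *scalings* $x_l=\alpha x_i$, where $\alpha$ is a positive integer. Let $\mathcal C$ be its cone of solutions and $\sigma$ its total number of variables and equations. Put
$$\Delta=4^\sigma\prod(1+\alpha),$$
where the product is over the scalings. The following normal form is standard; compare [6, 11].

**Lemma 10** *There is a simple system with $\sigma=O(N_0)$ whose cone projects bijectively onto $\{(x_1,x)\ge0\mid Bx=bx_1\}$, where $x_1$ is a new variable. There is also one with $\sigma=O(N)$ and no scalings.*

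**Proof.** Create a zero variable by an equation $y+y=y$. Move terms so that both sides of each equation of $Bx=bx_1$ have positive coefficients. Give each term a new variable, using either one scaling or the double-and-add method. Add up each side by sums, starting from $y$. If the results are $y'$ and $y''$, impose $y'+y=y''$. □

Thus (L) is feasible if and only if $\mathcal C$ contains a point with $x_1>0$.

**Lemma 11**

1. *If $\mathcal C$ contains a point with $x_1>0$, then it contains one with $x_1=1/\Delta$ and all coordinates at most $1$.*
2. *If $x\ge0$ satisfies the scalings exactly and each sum up to an error $\eta$, then $x$ is within $L_\infty$ distance $\Delta\eta$ of $\mathcal C$.*

**Proof.** A determinant is at most the product of the $L_1$ norms of its rows. With $p$ variables and $q$ sums, all subdeterminants of the system are therefore at most $D=3^q\prod(1+\alpha)$, and $pD\le\Delta$. By Cramer's rule, a vertex of $\{x\in\mathcal C\mid x_1=1\}$ has coordinates at most $D$. Dividing it by $\Delta$ proves part 1. Part 2 follows from Theorem 4. □

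We now turn a simple system into a network. The idea is that of von Staudt's geometric addition, with $(\pi^1(v),\pi^2(v))$ viewed as a point in the plane. The *basic network* has a vertex $o$, vertices $p_j,q_j$ for each variable, and a separate vertex $r$ for each sum. It has the following arcs of gain one.

| | type 1 | type 2 | type 3, with index $j$ |
|---|---|---|---|
| variable $x_j$ | $(o,q_j)$ | $(p_j,o)$ | $(q_j,p_j)$ |
| sum $x_i+x_j=x_l$ | $(p_i,r)$ | $(r,q_j)$ | $(r,p_l)$ |

If there are scalings, we add arcs of type 4: a loop of gain $2$ at $o$, and an arc $(p_l,p_i)$ of gain $\alpha$ for each scaling $x_l=\alpha x_i$.

All capacities are $2$. Let $f^1$ equal $1$ on types 1, 3, 4, let $f^2$ equal $1$ on types 2, 3, 4, and let $f^3$ equal $1$ on types 1, 2. The flows vanish elsewhere. By Theorem 1, $f^i$ is optimal for $d$ if and only if some potential has $\nabla\pi^i\le d$ on all arcs, with equality on the support of $f^i$.

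For a vector $x$, let $d_x$ equal $x_j$ on the type 3 arcs of index $j$, and zero on all other arcs.

**Lemma 12**

1. *If $x\in\mathcal C$, then $f^1,f^2,f^3$ are optimal for $d_x$.*
2. *Suppose that $f^1,f^2$ are optimal for $d$, and put $x_j=d(o,q_j)+d(q_j,p_j)+d(p_j,o)$. Then $x\ge0$, the scalings hold, and every sum satisfies*
$$x_l-x_i-x_j=d(p_i,r)+d(r,q_j)-d(p_i,o)-d(o,q_j).\tag{7}$$
*If $f^3$ is also optimal for $d$, then $x\in\mathcal C$.*

**Proof.** For part 1, let $\pi^3=0$, and let $(\pi^1,\pi^2)$ be
$$(0,0)\text{ at }o,\qquad(x_j,0)\text{ at }p_j,\qquad(0,-x_j)\text{ at }q_j,\qquad(x_i,-x_j)\text{ at }r.$$
On type 1 we have $\nabla\pi^1=0\ge\nabla\pi^2$, and on type 2 we have $\nabla\pi^2=0\ge\nabla\pi^1$. On a type 3 arc of index $j$ both equal $x_j\ge0$, and on type 4 both vanish. These are the required conditions.

For part 2, let $\pi^1,\pi^2$ certify optimality and put $\delta=\pi^1-\pi^2$. The number $x_j$ is the cost of a directed triangle with unit gains, so it is nonnegative. The first two arcs of this triangle carry $f^1$ and the third carries $f^2$, which gives $x_j=\delta(p_j)-\delta(o)$.

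On types 3 and 4 we have $\nabla\delta=0$. If there are scalings, the loop gives $\delta(o)=0$, and then the other type 4 arcs give $x_l=\alpha x_i$. The type 3 arcs give $\delta(q_j)=\delta(p_j)$ and $\delta(r)=\delta(p_l)$. Hence
$$\begin{aligned}x_l-x_i-x_j&=\delta(r)-\delta(p_i)-\delta(q_j)+\delta(o)\\&=\nabla\pi^1(p_i,r)+\nabla\pi^2(r,q_j)-\nabla\pi^2(p_i,o)-\nabla\pi^1(o,q_j),\end{aligned}$$
which is (7). If $f^3$ is optimal, then $d=\nabla\pi^3$ on these four arcs, and the right side of (7) vanishes. □

Let $J$ be a set of variables and $\mathcal C_J$ the projection of $\mathcal C$ onto them. Call $\xi\in\mathbb R^J$ *attainable* if $\xi=x_J$ for some $x\in\mathcal C$ with all coordinates at most $1$. Distances below are in the $L_\infty$ norm.

**Lemma 13** *Let $R\ge1$. In each of the two cases below there are a network with observed flows and a linear map $\xi\mapsto c_\xi$ such that*
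$$\lambda(c_\xi)\le1\ \text{ for attainable }\xi,\qquad\lambda(c_\xi)\ge R\cdot\operatorname{dist}(\xi,\mathcal C_J)\ \text{ for all }\xi.$$

1. *There are two flows and $O(\sigma)$ arcs. If the system has a sum and no scalings, then all cycles have gain one and $\Gamma=8\Delta R$.*
2. *The system has no scalings, the network is ordinary, and there are three flows and $O(\sigma+|J|\log R)$ arcs.*

**Proof.** *Case 1.* Let $M=8\Delta R$ and use $f^1,f^2$. Keep the arcs $(q_j,p_j)$ with $j\in J$ and give them cost $M\xi_j$. Replace every other type 3 arc $(v,w)$ by arcs $(v,v')$ and $(v',w)$ through a new vertex $v'$. These have gains $M$ and $1/M$, and both flows equal $1$ on them. All remaining costs are zero.

Eliminating $\pi(v')$ from the two equalities $\nabla\pi=d$ gives
$$\pi(w)-\pi(v)=d(v,v')+Md(v',w).$$
So the flows are optimal for $d$ if and only if they are optimal in the basic network when $(v,w)$ has this combined cost.

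Suppose that $x$ attains $\xi$. On each replaced arc of index $j$, raise the cost of $(v',w)$ to $x_j\in[0,1]$. The combined costs are $d_{Mx}$, and Lemma 12 gives $\lambda(c_\xi)\le1$.

Conversely, let $d$ be a minimizer and $\eta=\lambda(c_\xi)$. On arcs of gain one we have $|d-c_\xi|\le\eta$. The vector $x$ of Lemma 12 therefore satisfies the sums up to an error $4\eta$, and $|x_j-M\xi_j|\le3\eta$ for $j\in J$. By Lemma 11,
$$M\operatorname{dist}(\xi,\mathcal C_J)\le3\eta+4\Delta\eta\le8\Delta\eta,$$
as required.

If there are no scalings, label the old vertices by $1$ and the new ones by $M$. The gain of any walk is its last label divided by its first. So all cycles have gain one, and $\Gamma=M$ if there is a sum.

*Case 2.* Let $L=\lceil\log_2 3R\rceil$. For $j\in J$, put $x_{j,0}=x_j$ and add variables and sums
$$x_{j,t}=x_{j,t-1}+x_{j,t-1}\qquad(1\le t\le L).$$
Take the basic network of the enlarged system with all three flows. Let $\hat x$ be zero on the old variables, let $\hat x_{j,t}=2^t\xi_j$ for $t\ge1$, and put $c_\xi=d_{\hat x}$.

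If $x$ attains $\xi$, its extension satisfies $\|d_x-c_\xi\|\le1$. Conversely, a minimizer $d$ yields by Lemma 12 an exact solution $x$ with $\|x-\hat x\|_\infty\le3\lambda(c_\xi)$. Its coordinates $x_{j,L}=2^Lx_j$ show that $2^L\operatorname{dist}(\xi,\mathcal C_J)\le3\lambda(c_\xi)$. □

By Theorem 8, the two-flow construction cannot create its gap without gains. The exact problem needs neither gains nor large costs. Below, a *path* is observed as a unit flow along it, with all capacities $2$. For nonnegative costs, this flow is optimal exactly when the path is shortest.

**Lemma 14** *For a simple system without scalings, there are an ordinary network with $O(\sigma)$ arcs, two paths, and an affine map $\xi\mapsto c_\xi$ such that, for $\xi\in[0,1]^J$, we have $\lambda(c_\xi)\le1$ if and only if $\xi$ is attainable. If $\xi\in\{0,1\}^J$, all costs belong to $\{1,\dots,26\}$.*

**Proof.** Call $x_j$ and $\bar x_j=1-x_j$ *literals*. For $0\le x\le1$, the conditions $x\in\mathcal C$ and $x_J=\xi$ can be written as
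$$\begin{aligned}&x_i+x_j+\bar x_l\le1,&&\bar x_i+\bar x_j+x_l\le2&&\text{for each sum},\\&x_j+x_j\le2\xi_j,&&\bar x_j+\bar x_j\le2-2\xi_j&&\text{for each }j\in J.\end{aligned}\tag{8}$$

Create vertex-disjoint *special arcs* of cost $2$: one for each literal, and one for each occurrence of a literal in (8). They are divided into groups. The two literal arcs of a variable form a group with bound $\beta=1$. The occurrence arcs of an inequality form a group whose bound $\beta$ is its right side.

The path $Q$ traverses all special arcs group by group, taking the groups of the variables first. Consecutive special arcs are joined by a *connector* of cost $11$. For a group of $r$ arcs with bound $\beta$, add a *bypass* from its first vertex to its last, of cost $11(r-1)+2\beta$.

The path $P$ is a single arc of cost $11$ between new vertices $s$ and $t$. Finally, add *links* of cost $1$:

- from $s$ to the tail of each occurrence arc;
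- from the head of each occurrence arc to the tail of the arc of its literal;
- from the head of each literal arc to $t$.

Suppose that $P,Q$ are shortest for some $d$ with $\|d-c_\xi\|\le1$. On special arcs write $d=1+2\zeta$, so that $0\le\zeta\le1$. Comparing a part of $Q$ with its bypass gives
$$10(r-1)+r+2\sum\zeta\le11(r-1)+2\beta+1,$$
that is, $\sum\zeta\le\beta$ in every group. Let $e$ be an occurrence arc and $e'$ the arc of its literal. Comparing $P$ with the path through $e$, $e'$ and three links gives $10\le8+2\zeta(e)+2\zeta(e')$, that is,
$$\zeta(e)\ge1-\zeta(e').$$

Define $x_j$ as $1$ minus the value of $\zeta$ on the arc of the literal $x_j$. Every occurrence of $x_j$ then has $\zeta\ge x_j$. By the bound on the group of this variable, the arc of $\bar x_j$ has $\zeta\le x_j$. So every occurrence of $\bar x_j$ has $\zeta\ge1-x_j$. The remaining group bounds now imply (8), and $\xi$ is attainable.

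Conversely, let $x$ attain $\xi$. Let $\zeta$ be the value of the literal on each occurrence arc, and one minus this value on each literal arc. Put $d=1+2\zeta$ on the special arcs. Lower the costs of $P$ and the connectors by $1$, and raise those of the links and bypasses by $1$.

An $s$–$t$ path that uses a connector or a bypass has length at least $10$, and every other one has length exactly $10$. So $P$ is shortest.

A path between the ends of $Q$ cannot visit $s$ or $t$. On the other vertices, use the distance along $Q$ as a potential. The links between these vertices point backwards along $Q$, and the bypasses satisfy $\nabla\pi\le d$ by the group bounds. So $Q$ is shortest. □

We can now state the main result of this section.

**Theorem 15** *Given a system* (L) *of size $N$ and a power of two $\rho\ge1$, each of the following instances can be constructed in logarithmic space.*

1. *Two paths in an ordinary network with $O(N)$ arcs and costs in $\{1,\dots,26\}$, such that $\lambda(c)\le1$ if and only if* (L) *is feasible.*
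2. *Two flows in a network with $O(N)$ arcs, no flow-generating cycle and $\Gamma=2^{O(N)}\rho$, such that $\lambda(c)\le1$ if* (L) *is feasible and $\lambda(c)>\rho$ otherwise.*
3. *Three flows in an ordinary network with $O(N+\log\rho)$ arcs, with the same gap as in part 2.*

*In particular, the feasibility of* (L) *is decided on an instance with $O(N)$ arcs by an exact algorithm for two paths, by an approximation within $\Gamma^{1-\varepsilon}$ for two flows, or by an approximation within $2^{\kappa n}$ for three flows in ordinary networks. Here $\varepsilon>0$ is any fixed number and $\kappa>0$ is an absolute constant. All three tasks are P-hard.*

**Proof.** Use the system without scalings from Lemma 10. Then $\Delta=2^{O(N)}$ is a power of two.

For part 1, append $\log_2\Delta$ doublings to $x_1$. Let $J$ consist of the last new variable and put $\xi=1$. By Lemma 11, $\xi$ is attainable if and only if (L) is feasible. Apply Lemma 14.

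For parts 2 and 3, apply Lemma 13 with $J=\{1\}$, $\xi=1/\Delta$ and $R=2\Delta\rho$. If (L) is feasible, then $\xi$ is attainable. Otherwise $\mathcal C_J=\{0\}$, and $\lambda(c_\xi)\ge2\rho$.

In part 2 we have $\Gamma=16\Delta^2\rho$. The choice $\rho=(16\Delta^2)^{\lceil1/\varepsilon\rceil}$ gives $\rho\ge\Gamma^{1-\varepsilon}$. In part 3 the choice $\rho=2^N$ gives $n=O(N)$, and hence $\rho\ge2^{\kappa n}$. With these choices every number has $O(N)$ bits.

The constructions only copy local pieces, keep counters and write powers of two, so they need logarithmic space. Linear feasibility is P-hard [7]. □

The gaps in parts 2 and 3 are not special to the minimax objective. In the feasible case we change each arc cost by at most $1$, and the lower bound uses only the absolute changes on arcs of gain one. So the same instances have a gap of at least $\rho/m$ in every $L_p$ norm on the arcs. This includes the minisum and least squares problems.

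One flow with arbitrary gains can be handled in strongly polynomial time by parametric search (see [14]). Any number of flows without gains can be handled in strongly polynomial time by Tardos' algorithm [17], since the matrix of (3) and (4) then has entries $0,\pm1$. Two flows with gains already contain the general case.

**Corollary 16** *Suppose that $\lambda(c)$ for two flows with arbitrary rational gains can be approximated within $2^m$ using $T(m)$ arithmetic operations and comparisons, where $T$ is nondecreasing. Then the feasibility of* (L) *can be decided using $T(O(N_0))+O(N_0)$ such operations. The reduction creates only numbers of polynomial length.*

**Proof.** Use the system with scalings from Lemma 10, and apply case 1 of Lemma 13 as above. The graph has $m=O(N_0)$ arcs and does not depend on $R$, so we may take $\rho=2^m$. The numbers $\Delta$, $R$ and $M$ are computed with $O(N_0)$ operations. □

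## 5 Lower bounds for circuit formulations

This section shows that no other network of moderate size gives a substantially better reduction than those of Section 3.

Fix a network and its observed flows. A *circuit formulation* of size $\nu$ and ratio $\rho$ consists of

- a directed graph with at most $\nu$ vertices and at most $\nu$ edges, with positive gains and weights, and
- an affine map from $c$ to the costs of this graph,

such that the circuit value approximates $\lambda(c)$ within $\rho$ for every $c$. The graph and all real coefficients may depend in any way on the network and the flows, and need not be computable.

The reductions of [2, 14] for one flow are circuit formulations of linear size and ratio $1$. Theorem 8 and Proposition 9 also give circuit formulations.

We restrict $c$ to a plane and count the sides of a level set. Mulmuley [13] used such parametric counts to prove lower bounds for parallel algorithms. The next lemma adapts the path-doubling arguments of Gusfield [9] and of Lueker, Megiddo and Ramachandran [12].

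**Lemma 17** *Let a directed graph with gains have at most $\nu\ge2$ vertices and at most $\nu$ edges. Let its costs $c_z$ be affine in $z\in\mathbb R^2$. Then*
$$Z=\{z\mid\nabla\pi\le c_z\text{ for some }\pi\}$$
*is described by $2^{O(\log^3\nu)}$ linear inequalities.*

**Proof.** For a walk $P$, put $\phi_P(x,z)=(x+c_z(P))/\gamma(P)$. As a function of $x$, this is a line whose slope is positive and independent of $z$. Let $F^j_{vw}(x,z)$ be the minimum of $\phi_P(x,z)$ over the walks from $v$ to $w$ with at most $2^j$ edges. Empty walks are included, and an empty minimum is $+\infty$. Then
$$F^{j+1}_{vw}(x,z)=\min_{v'}F^j_{v'w}\bigl(F^j_{vv'}(x,z),z\bigr).\tag{9}$$

Put $s_j=(\nu+1)(2\nu)^j$. We construct partitions of the plane into $M_j$ cells. For each cell and each pair $(v,w)$ there will be a list of at most $s_j$ walks whose minimum equals $F^j_{vw}(x,z)$ for all real $x$ and all $z$ in the cell. We can take $M_0=1$.

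Consider a cell at level $j$. For fixed $z$ in it, each finite $F^j$ is an increasing concave function of $x$ with at most $s_j$ pieces. A composition of two such functions is concave and has at most $2s_j$ pieces. By (9), $F^{j+1}_{vw}$ has at most $2\nu s_j=s_{j+1}$ pieces. They come from at most $\nu s_j^2$ *candidates*, namely the concatenations of listed walks.

Order the candidates in a fixed way. Among candidates of equal slope, retain the first lowest one. A retained line is a piece of the minimum exactly when it passes strictly below the crossing point of every two retained lines of which one has smaller and one has larger slope. Since slopes do not depend on $z$, each of these comparisons is the sign of an affine function of $z$.

Over all pairs $(v,w)$ there are $O(\nu^5s_j^6)$ such functions. In the plane, $t$ affine functions have $O(t^2)$ sign patterns. Subdividing the cell by sign patterns therefore fixes all new lists, and
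$$M_{j+1}\le M_j\,\nu^{O(j+1)}.$$
For $j=\lceil\log_2\nu\rceil$ we obtain $M_j=2^{O(\log^3\nu)}$ and $s_j=2^{O(\log^2\nu)}$.

For each final cell and each pair $(v,w)$, form the system
$$x\le\phi_C(x,z),\qquad y\le\phi_P(x,z),\qquad y\le\phi_{C'}(y,z),$$
where $C$, $P$ and $C'$ range over the lists for $(v,v)$, $(v,w)$ and $(w,w)$. Fourier–Motzkin elimination of $x$ and $y$ gives at most $(3s_j)^4$ linear inequalities in $z$.

By (2), these inequalities hold on all of $Z$. By Theorem 3, a point outside $Z$ violates one of the inequalities belonging to its own cell. So the at most $M_j\nu^2(3s_j)^4$ inequalities together describe $Z$. □

A small linear system, on the other hand, can follow a parabola through exponentially many points. We use the tent map expansion of the parabola, as in [18]. For $h\ge1$, consider nonnegative variables $g_0,\dots,g_h$ and $y_0,\dots,y_h$ with
$$g_l\le2g_{l-1},\qquad g_l\le2-2g_{l-1},\qquad4y_{l-1}=g_l+y_l\quad(1\le l\le h),\qquad y_h=0.\tag{10}$$
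Let $t_j=j/2^h$ for $0\le j\le2^h$.

**Lemma 18** *Every solution of* (10) *has all coordinates in $[0,1]$ and satisfies $y_0\le g_0(1-g_0)$. For each $j$, some solution has $g_0=t_j$ and $y_0=t_j(1-t_j)$.*

**Proof.** The inequalities imply $g_l\le1$ for all $l$. We prove $y_l\le g_l(1-g_l)$ by downward induction, the case $l=h$ being clear. Let $a=\min\{g_{l-1},1-g_{l-1}\}$, so that $g_l\le2a\le1$. Since $2g-g^2$ increases on $[0,1]$,
$$4y_{l-1}\le2g_l-g_l^2\le4a(1-a)=4g_{l-1}(1-g_{l-1}).$$
If $g_0=t_j$ and we always choose $g_l=2a$, then $g_h\in\{0,1\}$, and equality holds throughout. □

**Theorem 19** *There is a constant $\kappa>0$ such that the following holds for every $\varepsilon>0$. In each case below there are instances with arbitrarily large $n$ and $O(n)$ arcs for which every circuit formulation of the stated ratio has size $2^{\Omega(n^{1/3})}$:*

1. *two paths in an ordinary network, and ratio $1$;*
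2. *two flows in a network without flow-generating cycles, and ratio $\Gamma^{1-\varepsilon}$;*
3. *three flows in an ordinary network, and ratio $2^{\kappa n}$.*

**Proof.** Add slack variables to (10) and apply Lemma 10 without scalings. This gives a simple system with $\sigma=\Theta(h)$. Let $J$ consist of the variables $(x_1,g_0,y_0)$. Each row of (10) has a bounded number of bounded coefficients. Hence all solutions with $x_1=1$ have coordinates at most an absolute constant $K\ge1$.

For $z=(t,y)$ put $\xi(z)=(1,t,y)/K$, and define
$$z_j=\bigl(t_j,\ t_j(1-t_j)\bigr),\qquad z_j'=z_j+(0,4^{-h}).$$
By Lemma 18, $\xi(z_j)$ is attainable. Also by that lemma, the tangent inequality
$$y_0-t_j^2x_1-(1-2t_j)g_0\le0$$
holds on $\mathcal C_J$; note that $x_1=0$ forces $g_0=y_0=0$. Its coefficients have $L_1$ norm at most $3$, and its left side equals $4^{-h}/K$ at $\xi(z_j')$. Therefore
$$\operatorname{dist}(\xi(z'_j),\mathcal C_J)\ge4^{-h}/(3K).$$

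In case 1, use Lemma 14 and let $\rho=1$. In cases 2 and 3, use Lemma 13 with $R=4^{h+1}K\rho$. In all cases we obtain costs $c(z)$, affine in $z$, with
$$\lambda(c(z_j))\le1,\qquad\lambda(c(z'_j))>\rho\qquad(0\le j\le2^h).$$
In case 2, $\Gamma=L\rho$ for a number $L$ that does not depend on $\rho$. We take $\rho=L^{\lceil1/\varepsilon\rceil}$, so that $\rho\ge\Gamma^{1-\varepsilon}$. In case 3 we take $\rho=2^h$. Each instance has $n=\Theta(h)$ vertices and $O(h)$ arcs, and in case 3 we have $\rho\ge2^{\kappa n}$ for a suitable $\kappa$.

Now take a circuit formulation of size $\nu$ and ratio at most $\rho$. Let $Z$ be the set of points $z$ at which its circuit value for $c(z)$ is at most $1$. Then $Z$ contains every $z_j$ and no $z_j'$. By (1) and Lemma 17, $Z$ is described by $2^{O(\log^3\nu)}$ inequalities.

Each of these inequalities cuts off at most two of the points $z'_j$. Otherwise it cuts off $z'_i$ and $z'_l$ with $l\ge i+2$. Since it holds at $z_i$, it can be written as $y\le\ell(t)$ with $\ell$ affine. For $i<j<l$, linear interpolation gives
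$$\ell(t_j)<t_j(1-t_j)-(t_j-t_i)(t_l-t_j)+4^{-h}\le t_j(1-t_j),$$
which contradicts $z_j\in Z$.

Thus at least $2^{h-1}$ inequalities are needed. It follows that $\log^3\nu=\Omega(h)=\Omega(n)$. □

For circuit formulations of polynomial size, the exponent of $\Gamma$ in Theorem 8 is therefore best possible. For three flows in ordinary networks, the best worst-case ratio is $2^{\Theta(n)}$. We do not know whether such a formulation can achieve a ratio $o(n)$ for two flows in ordinary networks.
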